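\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\unif}{\mathrm{unif}}
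\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Almost-iid correlations can lose half their value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost-iid resources differ from independent and identically distributed (iid) ones by a sublinear number of defects. They achieve the iid rate in data compression, hypothesis testing, and entanglement distillation. Does this hold for every task? We show that it does not. Two parties share $n$ copies of a classical correlation and use unlimited classical communication to turn them securely into defect-free copies. For oblivious transfer, $o(n)$ defects can lower the optimal rate from $1$ to at most $1/2$. For its analogue over large fields of square order, the constant $1/2$ is asymptotically tight. The rate can drop for every correlation without redundant symbols whose support does not split into complete blocks. For oblivious transfer, even one defect at an unknown position costs a small constant fraction of all copies. Both upper bounds for oblivious transfer also hold for Popescu--Rohrlich boxes processed with $o(n)$ bits of classical communication, whereas $o(n)$ qubits repair all the boxes.
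\end{abstract}

\section{Introduction}
Rates in information theory usually refer to a resource that consists of $n$ independent and identically distributed (iid) copies. This structure cannot be certified, because a few faulty copies at unknown positions escape any test on a small sample. What does follow from symmetry, by the exponential de Finetti theorem~\cite{Renner07}, is a description in terms of almost-iid states, which have up to $r=o(n)$ defects. Mazzola, Sutter, and Renner~\cite{MSR} asked whether such resources are as effective as iid ones.

The answers so far have been positive. Conditional entropy, squashed entanglement, and relative entropy of entanglement are robust~\cite{MSR,MSR2}. The iid rates remain achievable in data compression and hypothesis testing~\cite{GDDL} and in entanglement distillation~\cite{Datta,MR}. The failures of robustness found in~\cite{GDDL} concern error exponents under weaker notions of almost-iid. Mazzola and Renner~\cite{MR} showed for a broad class of resource theories that iid conversion rates survive $O(n^\kappa)$ defects, $\kappa<1$, provided the output may contain defects as well. This leaves the question of whether defects can be \emph{removed} at a negligible cost. For Bell pairs they can. We show that in general they cannot.

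Our main example comes from secure two-party computation. For a prime power $q$, let $P_q$ be the uniform distribution over the pairs $U=(s,w)$ and $V=(t,z)$ that satisfy
\begin{align}\label{eq:ole}
w+z=st \qquad \text{in } \F_q\,.
\end{align}
Alice holds $U$ and Bob holds $V$. For $q=2$ this is a random \emph{oblivious transfer}: Alice has the two bits $w$ and $w+s$, and Bob has the one selected by $t$. Copies of $P_2$ are the standard resource for secure computation~\cite{Kilian,Beaver}, and one copy that violates~\eqref{eq:ole} can change the result of a computation.

Let $R(\mu\to P)$ be the optimal rate at which defect-free copies of a correlation $P$ can be securely extracted from a source $\mu$, using unlimited classical communication (Definition~\ref{def:rate}). For iid copies of $P$ the rate is $1$. Let $r=o(n)$ and $r=\omega(n/\log n)$. We give an almost-iid source $\mu$ in $P_q$ with at most $r$ defects such that
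\begin{align}\label{eq:intro-half}
R(\mu\to P_q)\le \frac12\,.
\end{align}
This holds even though the protocol may be tailored to $\mu$. The defects are classical, so the superpositions allowed in~\cite{MSR} are not needed. If $q$ is a square, the rate is at least $\frac12-\frac{3}{\sqrt q+1}$, so no smaller constant works for all $q$. More generally, for a correlation without redundant symbols, a loss of rate is possible unless its support splits into complete blocks. The precise statements are Corollary~\ref{cor:main} and Proposition~\ref{prop:ach}.

A loss that is linear in $n$ occurs already for $r=1$. If $\nu$ consists of $n$ copies of $P_q$ of which one, at a random position, is replaced by noise, then
\begin{align}\label{eq:intro-one}
\frac12\le R(\nu\to P_q)\le 1-10^{-9}\,.
\end{align}
This is Theorem~\ref{thm:one}. We have not determined the exact rate in this case.

Equation~\eqref{eq:intro-half} follows from a converse that also applies to iid sources (Theorem~\ref{thm:main}). Suppose the source consists of iid copies of a pair $(X,Y)$ with full support. Then the rate $R$ of oblivious transfers satisfies
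\begin{align}\label{eq:intro-harm}
\frac1R\ge\frac{1}{H(X|Y)}+\frac{1}{H(Y|X)}\,.
\end{align}
The closest earlier bounds are those of Wolf and Wullschleger~\cite{WolfW} and Winkler and Wullschleger~\cite{WinklerW}, which have the maximum of these two terms in place of their sum, and the tension bounds of~\cite{PP}. For slightly noisy oblivious transfer, all of these tend to $1$ as the noise vanishes. By~\eqref{eq:intro-harm}, the true rate is discontinuous there. Protocols with a positive constant rate are known~\cite{HIKN,IKOPSW}. For constructions from products of linear codes, a barrier at $1/2$ is familiar from the product Singleton bound~\cite{Ran}. Our converse applies to arbitrary protocols with any number of rounds.\footnote{The oblivious transfer capacity of~\cite{AC} is a different quantity. It measures the length of the strings in a single transfer, whereas we count independent transfers.}

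The proofs combine several known tools. We condition on one party's symbol at each position, as is done in information complexity~\cite{BJKS}. We then use reverse hypercontractivity~\cite{MOS}, or an isoperimetric inequality of Talagrand~\cite{Tal} in the case of one defect. The last step is the entropy argument that underlies priority encoding transmission~\cite{PET}.

In Section~\ref{sec:boxes} we apply the results to nonlocality. The upper bounds~\eqref{eq:intro-half} and~\eqref{eq:intro-one} hold for Popescu--Rohrlich boxes processed with sublinear classical communication, with no privacy requirement. With sublinear quantum communication, the loss disappears.

\section{Extraction from almost-iid correlations}\label{sec:def}
In this section, we define the task and collect three elementary lemmas. Logarithms are to base $2$, and $h_2$ is the binary entropy. For $S\subseteq[n]:=\{1,\dots,n\}$ we write $X_S=(X_i)_{i\in S}$ and $S^c=[n]\setminus S$. The letter $J$ denotes a uniformly random output index, independent of everything else.

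A \emph{correlation} is a distribution $P$ of a pair $(U,V)$ on a finite set $\cU\times\cV$ in which every symbol has positive marginal probability. We assume throughout that $P$ has \emph{no redundant symbols}, meaning that the distributions $P(\cdot|u)$ are pairwise distinct and so are the distributions $P(\cdot|v)$.\footnote{Redundant symbols can be merged and regenerated locally~\cite{WinklerW}.} We also assume that
\begin{align}
h_A:=H(U|V)_P>0 \qquad\text{and}\qquad h_B:=H(V|U)_P>0\,.
\end{align}
For $P_q$ we have $h_A=h_B=\log q$.

Following~\cite[Section~3]{MSR}, a distribution on $(\cU\times\cV)^n$ is \emph{almost-iid in $P$ with $r$ defects} if it is permutation-invariant and is a mixture of distributions that, up to a permutation, are a product of $P^{n-r}$ and an arbitrary distribution on $r$ positions. Viewed as a diagonal density matrix, such a distribution is an almost-iid state in the sense of~\cite[Definition~2.1]{MSR}.

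\begin{example}\label{ex:sources}
In both of the following sources, a defective position carries a uniformly random element of $\cU\times\cV$ and any other position carries a sample of $P$. Given the defective set, all positions are independent.
\begin{enumerate}[(a)]
\item In $\mu^{(r)}$, each position is defective independently with probability $\frac{r}{2n}$, conditioned on there being at most $r$ defects. If $r\to\infty$, then $\mu^{(r)}$ is within total variation distance $o(1)$ of $(Q_n)^n$, where $Q_n=(1-\frac r{2n})P+\frac r{2n}\,\unif$.
\item In $\nu$, exactly one uniformly random position is defective.
\end{enumerate}
\end{example}

Let $\mu$ be a distribution on $(\cX\times\cY)^n$. In a \emph{protocol}, Alice receives $X_1^n$ and Bob receives $Y_1^n$. They use finite amounts of private and shared randomness and exchange any finite number of classical messages. The transcript $T$ consists of the messages and the shared randomness. Alice's view $A$ consists of $X_1^n$, $T$, and her private randomness, and Bob's view $B$ is defined in the same way. Alice computes $U_1^m\in\cU^m$ from $A$, and Bob computes $V_1^m\in\cV^m$ from $B$. Output $j$ is \emph{valid} if $(U_j,V_j)\in\supp(P)$.

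\begin{definition}[Extraction rate]\label{def:rate}
A protocol \emph{extracts $m$ copies of $P$ with error $\eps$} if
\begin{enumerate}[(i)]
\item with probability at least $1-\eps$, all $m$ outputs are valid;
\item the distribution of $(U_J,V_J)$ is within total variation distance $\eps$ of $P$;
\item $H(U_1^m|B)\ge m(h_A-\eps)$ and $H(V_1^m|A)\ge m(h_B-\eps)$.
\end{enumerate}
For a sequence of sources $\mu$, the rate $R(\mu\to P)$ is the supremum of all $R$ for which there are protocols with $m/n\to R$ and $\eps\to0$.
\end{definition}

\begin{remark}[Properties of the extraction rate]\label{rem:rate}\
\begin{enumerate}[(a)]
\item Statistical security against semi-honest parties requires that the output be close to $P^m$ and that each view can be simulated from that party's output. By continuity of the conditional entropy, this implies (i)--(iii) with $\eps\to0$. Definition~\ref{def:rate} is weaker, as it tolerates $o(m)$ bits of leakage. Our upper bounds therefore hold for the standard notion too. Their proofs also apply along subsequences.
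\item By the same continuity, changing the source by $o(1)$ in total variation distance does not change the rate.
\end{enumerate}
\end{remark}

Each message depends only on the view of its sender. Hence there are functions $f,g\ge0$, depending only on the protocol, such that
\begin{align}\label{eq:product}
\PP[A=a,B=b]=f(a)\,g(b)\,\one[T(a)=T(b)]\;\mu\big(x_1^n(a),y_1^n(b)\big)\,.
\end{align}

\begin{lemma}\label{lem:indep}
Let $\mu=\mu_1\times\dots\times\mu_n$, where $\mu_i$ is uniform on $\cX\times\cY$ for all $i$ in a set $D$. For every $S\subseteq[n]$, the views $A$ and $B$ are independent given $(T,X_{S\setminus D},Y_{S^c\setminus D})$.
\end{lemma}
\begin{proof}
Once these variables are fixed, each factor $\mu_i(x_i,y_i)$ in~\eqref{eq:product} depends only on $a$ or only on $b$. The same is true for the constraints that fix them.
\end{proof}

We use Fano's inequality in the following form. Suppose that some side information specifies, for each $j$, a nonempty list of $\ell_j$ candidates for $Z_j\in\mathcal Z$, and that $Z_J$ is missing from its list with probability at most $\eta\le\frac12$. Then the conditional entropy of $Z_1^m$ is at most
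\begin{align}\label{eq:fano}
\E\sum_{j=1}^m\log\ell_j+m\big(h_2(\eta)+\eta\log|\mathcal Z|\big)\,.
\end{align}

The next lemma is the usual cut-and-choose test.
\begin{lemma}\label{lem:test}
A sequence of protocols with $\eps\to0$ and $m\to\infty$ can be modified, keeping $m$ and a vanishing error, so that the expected number of invalid outputs is $o(1)$.
\end{lemma}
\begin{proof}
We may assume $\eps>0$. The parties draw $k=\lceil\sqrt\eps\,m\rceil$ independent uniform indices and exchange their outputs at these indices. If one of them is invalid, both replace their entire output by $m$ copies of a fixed valid pair. Let $Z$ be the fraction of invalid outputs before the test. Since $z(1-z)^k\le1/k$ and $\PP[Z>0]\le\eps$, the expected number of invalid outputs after the test is $m\,\E[Z(1-Z)^k]\le\sqrt\eps$. The test reveals $o(m)$ bits and changes the output with probability at most $\eps$. Hence (ii) and (iii) are preserved up to $o(1)$.
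\end{proof}

The following is a version of the conditional entropy bound of~\cite{WolfW,WinklerW}.
\begin{lemma}\label{lem:determined}
If $\eps\to0$, then $H(U_1^m|X_1^n,T)=o(m)$ and $H(V_1^m|Y_1^n,T)=o(m)$. In particular, $R(\mu\to P)\le1$ for every $\mu$ that is almost-iid in $P$ with $o(n)$ defects, and equality holds for $\mu=P^n$.
\end{lemma}
\begin{proof}
Condition (iii) gives $H(V_J|A,J)\ge h_B-\eps$, and (ii) gives $H(V_J|U_J)=h_B+o(1)$. Hence $I(V_J:A,J|U_J)=o(1)$. By Pinsker's inequality and (ii), the distribution of $V_J$ given $(A,J)$ has expected distance $o(1)$ from $P(\cdot|U_J)$. By~\eqref{eq:product}, this distribution depends on $A$ only through $(X_1^n,T)$. Since the $P(\cdot|u)$ are distinct, it identifies $U_J$ with probability $1-o(1)$. Now~\eqref{eq:fano} gives the first claim, and the second follows by symmetry.

For an almost-iid source we conclude that
\begin{align}
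m(h_A-\eps)\le H(U_1^m|B)\le H(X_1^n|Y_1^n)+o(m)\le nh_A+o(n)+o(m)\,.
\end{align}
For $\mu=P^n$, the parties can output their inputs.
\end{proof}

\section{A sublinear number of defects}\label{sec:many}
In this section, we prove the general converse. It involves a parameter that measures how much must be revealed to certify that a pair is valid. Define
\begin{align}\label{eq:theta}
\theta(P):=\min\left\{\frac{I(U:\sU|V)}{h_A}+\frac{I(V:\sV|U)}{h_B}\right\}.
\end{align}
The minimum is over random sets $\sU\subseteq\cU$ and $\sV\subseteq\cV$, jointly distributed with $(U,V)\sim P$, such that $(U,V)\in\sU\times\sV\subseteq\supp(P)$ with certainty. It is attained by compactness. We regard $\supp(P)$ as a bipartite graph and say that it \emph{splits into complete blocks} if each connected component is a complete bipartite graph.

\begin{lemma}\label{lem:theta}
We have $\theta(P)=0$ if and only if $\supp(P)$ splits into complete blocks. Furthermore, $\theta(P_q)=1$.
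\end{lemma}
\begin{proof}
If the support splits, let $\sU\times\sV$ be the block containing $(U,V)$. It is a function of $U$ and also of $V$, so $\theta(P)=0$. Conversely, suppose that both terms in~\eqref{eq:theta} vanish. Given $V$, the set $\sU$ is independent of $U$ and contains it, so it contains all neighbors of $V$. Likewise, $\sV$ contains all neighbors of $U$. Thus the endpoints of every path of length three are adjacent, and every component is complete.

By~\eqref{eq:ole}, two distinct symbols of $P_q$ have at most one common neighbor. Hence $|\sU|=1$ or $|\sV|=1$. The first term in~\eqref{eq:theta} is at least $\PP[|\sU|=1]$ and the second is at least $\PP[|\sV|=1]$, so $\theta(P_q)\ge1$. Equality is attained when $\sV=\{V\}$ and $\sU$ is the set of neighbors of $V$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be a correlation as in Section~\ref{sec:def}. Let $Q_n\to Q$ be distributions on a finite set $\cX\times\cY$ with $\min_{x,y}Q_n(x,y)=\omega(1/\log n)$. If $\alpha:=H(X|Y)_Q$ and $\beta:=H(Y|X)_Q$ are positive, then
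\begin{align}
R\big((Q_n)^n\to P\big)\le\frac{2-\theta(P)}{h_A/\alpha+h_B/\beta}\,.
\end{align}
\end{theorem}

A constant sequence $Q_n=Q$ with full support and $P=P_2$ gives~\eqref{eq:intro-harm}. The sequence from Example~\ref{ex:sources}(a), together with Remark~\ref{rem:rate}(b) and Lemma~\ref{lem:theta}, gives the following.

\begin{corollary}\label{cor:main}
Let $r=o(n)$ and $r=\omega(n/\log n)$. The almost-iid source $\mu^{(r)}$ in $P$ satisfies
\begin{align}
R(\mu^{(r)}\to P)\le1-\frac{\theta(P)}2\,.
\end{align}
This is smaller than the iid rate unless $\supp(P)$ splits into complete blocks. For $P=P_q$ the bound equals $1/2$.
\end{corollary}

Neither the condition on the support nor the constant $1/2$ can be improved in general.
\begin{proposition}\label{prop:ach}
Let $\mu$ be any almost-iid distribution in $P$ with $r=o(n)$ defects.
\begin{enumerate}[(a)]
\item If $\supp(P)$ splits into complete blocks, then $R(\mu\to P)=1$.
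\item If $P=P_q$ and $q$ is a square, then $R(\mu\to P_q)\ge\frac12-\frac3{\sqrt q+1}$.
\end{enumerate}
\end{proposition}
These lower bounds refer to Definition~\ref{def:rate}, which tolerates sublinear leakage. They use standard protocols and are proved in Appendix~\ref{app:ach}.

We explain the idea behind Theorem~\ref{thm:main} for $P_q$. Reveal Alice's symbols on a random set of density $\lambda$ and Bob's symbols elsewhere. The views become independent, so each output is fixed on Alice's side or on Bob's side. Without defects, the side may depend on the chosen set, for instance when the $j$-th output is the $j$-th input. With defects, one of the two sides must be fixed for almost all sets of that density. Each output therefore has a threshold $\lambda$ above which Alice's part can be decoded and below which Bob's part can be decoded. Such an output occupies $1/\lambda$ of Alice's symbols and $1/(1-\lambda)$ of Bob's. The sum is at least $4$, so only $n/2$ outputs fit. The main difficulty is that the thresholds may depend on the data, so we must show that they can be decoded as well.

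\subsection{Two inequalities for random subsets}
We write $S_\lambda$ for a random subset of $[n]$ that contains each position independently with probability $\lambda$ and is independent of the protocol.

\begin{lemma}\label{lem:rh}
Let $\kappa\in(0,1)$, and let $S,S'$ be random subsets such that the pairs $(\one_{i\in S},\one_{i\in S'})$ are independent for different $i$. Suppose that the distribution of each pair is at least $\kappa$ times the product of its marginals. Then all functions $f,g$ with values in $[0,1]$ satisfy
\begin{align}
\E[f(S)g(S')]\ge\big(\E[f(S)]\,\E[g(S')]\big)^{2/\kappa}\,.
\end{align}
\end{lemma}
\begin{proof}
We use reverse hypercontractivity~\cite{MOS} in its two-function form. On any finite product probability space, let $Z'$ be obtained from $Z$ by resampling each coordinate independently with probability $\kappa$. Then $\E[f(Z)g(Z')]\ge\|f\|_p\|g\|_p$ for all $f,g\ge0$ and all $p\in(0,1)$ with $1-\kappa\le(1-p)^2$.

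By assumption, $S'$ can be generated from $S$ in two steps. A coordinatewise channel first produces a set $S''$ with the same distribution as $S'$, and then each coordinate is resampled with probability $\kappa$. Apply the inequality above to $\E[f(S)|S'']$ and $g$ with $p=\kappa/2$. For a function with values in $[0,1]$ we have $\|f\|_p\ge(\E f)^{1/p}$, which gives the claim.
\end{proof}

The second inequality is a form of Han's inequality, as used in~\cite{PET}.
\begin{lemma}\label{lem:han}
Let $S_\lambda$ be independent of $(X_1^n,Z)$. Then $\frac1\lambda H(X_{S_\lambda}|S_\lambda,Z)$ is nonincreasing in $\lambda\in(0,1]$ and is at most $\sum_iH(X_i|Z)$.
\end{lemma}
\begin{proof}
By the chain rule, this quantity equals $\sum_iH(X_i|X_{S_\lambda\cap[i-1]},S_\lambda,Z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider protocols with $m/n\to R>0$ and $\eps\to0$. By Lemma~\ref{lem:test}, we may assume that $\PP[J\text{ invalid}]\le1/m$.

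\paragraph{Step 1: Hidden labels.}
Choose $\delta\to0$ with $\delta\le\min Q_n$ and $\delta\log n\to\infty$. Put $N=|\cX||\cY|$ and define the probability distributions
\begin{align}
Q':=\frac{Q_n-\delta\,\unif}{1-\delta}\qquad\text{and}\qquad Q'':=\frac{N\,\unif-Q'}{N-1}\,.
\end{align}
We generate the source together with two hidden sets $E\subseteq D\subseteq[n]$. Each position independently lies outside $D$ with probability $1-\delta$, in $D\setminus E$ with probability $\delta/N$, and in $E$ otherwise. Pairs outside $E$ are drawn from $Q'$, and pairs in $E$ are drawn from $Q''$. The resulting source is $(Q_n)^n$, and it has the following properties.
\begin{enumerate}[(a)]
\item Given $D$ alone, the source is a product distribution that is uniform on the positions in $D$.
\item Given $E$, the set $D$ is independent of $(A,B)$. It contains the positions independently, each with probability at least $\delta/N$.
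\item $H(E)=o(n)$.
\end{enumerate}
Let $\Omega=(A,B,E)$. For each set $S$ define the following functions of $\Omega$:
\begin{align}
F_{j,u}(S):=\PP[U_j=u\,|\,B,E,X_S]\,,\qquad G_{j,v}(S):=\PP[V_j=v\,|\,A,E,Y_{S^c}]\,.
\end{align}
Let $\bar F_{j,u}(\lambda)$ and $\bar G_{j,v}(\lambda)$ be their averages over $S=S_\lambda$, with $\Omega$ fixed.

\paragraph{Step 2: Incompatible values exclude each other.}
Fix $\lambda\in(0,1)$ and $(u,v)\notin\supp(P)$. Draw $S=S_\lambda$ independently of $(\Omega,D)$, and obtain $S'$ by resampling the coordinates in $D$. Let
\begin{align}
W:=(D,S,S',T,X_{S\setminus D},Y_{S^c\setminus D})\,.
\end{align}
By (a) and Lemma~\ref{lem:indep},
\begin{align}
\PP[U_j=u|W]\;\PP[V_j=v|W]\le\PP[j\text{ invalid}|W]\,.
\end{align}
The variable $W$ is a function of $(D,S,S',B,E,X_S)$. By (b), the probability of $U_j=u$ given this larger tuple is $F_{j,u}(S)$. Hence $\E[F_{j,u}(S)|W]=\PP[U_j=u|W]$. Since $S$ and $S'$ agree outside $D$, the same argument gives $\E[G_{j,v}(S')|W]=\PP[V_j=v|W]$. The conditional expectation of $F_{j,u}(S)G_{j,v}(S')$ is at most the smaller of these two numbers. Therefore
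\begin{align}
\E\big[F_{J,u}(S)G_{J,v}(S')\big]\le\sqrt{\PP[J\text{ invalid}]}\le m^{-1/2}\,.
\end{align}
By (b), Lemma~\ref{lem:rh} applies with $\kappa=\delta/N$ once $\Omega$ and $J$ are fixed. Together with Jensen's inequality, it yields
\begin{align}\label{eq:exclude}
\E\big[\bar F_{J,u}(\lambda)\,\bar G_{J,v}(\lambda)\big]\le m^{-\delta/(4N)}=o(1)\,.
\end{align}

\paragraph{Step 3: Lists of possible values.}
Pass to a subsequence along which the distributions of $\bar F_{J,u}(\lambda)$ and $\bar G_{J,v}(\lambda)$ converge weakly for all $u,v$ and all rational $\lambda\in(0,1)$. By a diagonal argument, there is a positive sequence $\tau\to0$ such that, for each of these variables, the probability of being at most $\tau$ converges to the mass of the limit at zero. Consequently,
\begin{align}\label{eq:gap}
\lim_{\xi\to0}\limsup_{n\to\infty}\PP\big[\tau<\bar F_{J,u}(\lambda)\le\xi\big]=0\,,
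\end{align}
and the same holds for $\bar G$. Define the lists
\begin{align}
\sU_j(\lambda):=\{u:\bar F_{j,u}(\lambda)>\tau\}\qquad\text{and}\qquad\sV_j(\lambda):=\{v:\bar G_{j,v}(\lambda)>\tau\}\,.
\end{align}
They are functions of $\Omega$. Distinguishing whether $F_{j,u}(S_\lambda)$ exceeds $\sqrt\tau$ gives
\begin{align}
\PP[U_j=u,\ u\notin\sU_j(\lambda)]\le2\sqrt\tau\,.
\end{align}
The same bound holds for $V_j$. With~\eqref{eq:exclude} and~\eqref{eq:gap}, we find that with probability $1-o(1)$,
\begin{align}
(U_J,V_J)\in\sU_J(\lambda)\times\sV_J(\lambda)\subseteq\supp(P)\,.
\end{align}

Along a further subsequence, the distribution of $(U_J,V_J,\sU_J(\lambda),\sV_J(\lambda))$ converges for every rational $\lambda$. By condition (ii), the limit is admissible in~\eqref{eq:theta}. Let $k(\lambda),l(\lambda)\in[0,1]$ be the two terms in~\eqref{eq:theta} for this limit. Then
\begin{align}\label{eq:kl}
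k(\lambda)+l(\lambda)\ge\theta(P)\,.
\end{align}
Write $\sU(\lambda)=(\sU_j(\lambda))_{j\le m}$. By condition (iii), property (c), and subadditivity,
\begin{align}
H(\sU(\lambda)|B,E)&\ge H(U_1^m|B,E)-H(U_1^m|\sU(\lambda),B,E)\nonumber\\
&\ge mh_A-mH(U_J|V_J,\sU_J(\lambda))-o(m)=mh_Ak(\lambda)-o(m)\,.\label{eq:list-entropy}
\end{align}

\paragraph{Step 4: The lists can be decoded.}
Let $\lambda,\lambda'\in(0,1)$ be rationals with $\lambda'^2<\lambda<\lambda'$, and put $\kappa=\frac{\lambda'-\lambda}{\lambda'(1-\lambda')}\in(0,1)$. Independently of $\Omega$, draw $S^+=S_{\lambda'}$ and obtain $S'$ by resampling each coordinate with probability $\kappa$. Then $S:=S^+\cap S'$ is distributed as $S_\lambda$. Define
\begin{align}
\hat\sU_j:=\big\{u:\E[F_{j,u}(S)\,|\,\Omega,S^+]>\sqrt\tau\big\}\,.
\end{align}
Since $S\subseteq S^+$, this list is a function of $(B,E,S^+,X_{S^+})$. We claim that with probability $1-o(1)$,
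\begin{align}\label{eq:sandwich}
\sU_J(\lambda')\subseteq\hat\sU_J\subseteq\sU_J(\lambda)\,.
\end{align}

Markov's inequality gives $\PP[u\in\hat\sU_j\setminus\sU_j(\lambda)]\le\sqrt\tau$, which proves the second inclusion. For fixed sets $S\subseteq S'$ we have $\E[F_{j,u}(S')|B,E,X_S]=F_{j,u}(S)$. Hence
\begin{align}
\E\big[\one[u\notin\hat\sU_j]\,F_{j,u}(S')\big]
&\le\PP\big[u\notin\hat\sU_j,\ F_{j,u}(S)>\tau^{1/4}\big]+\E\big[\one[F_{j,u}(S)\le\tau^{1/4}]\,F_{j,u}(S')\big]\nonumber\\
&\le2\tau^{1/4}\,.
\end{align}
Apply Lemma~\ref{lem:rh} to $(S^+,S')$ with $\Omega$ and $J$ fixed, and then Jensen's inequality. This gives
\begin{align}
\E\big[\one[u\notin\hat\sU_J]\,\bar F_{J,u}(\lambda')\big]\le(2\tau^{1/4})^{\kappa/2}=o(1)\,.
\end{align}
With~\eqref{eq:gap}, this proves the first inclusion.

Let $\sigma(\lambda):=\lim_n\E|\sU_J(\lambda)|$. Any two rationals in $(0,1)$ are joined by a finite chain of pairs as above, so~\eqref{eq:sandwich} shows that $\sigma$ is nonincreasing. It also shows that
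\begin{align}\label{eq:decode}
\PP\big[\hat\sU_J\ne\sU_J(\lambda)\big]\le\sigma(\lambda)-\sigma(\lambda')+o(1)\,.
\end{align}
Exchanging Alice with Bob and $\lambda$ with $1-\lambda$ gives the corresponding statements for $\sV(\lambda)$.

\paragraph{Step 5: Counting entropy.}
Fix an integer $L\ge3$. A bounded monotone function has arbitrarily small increments between most consecutive points of a sufficiently fine grid. By~\eqref{eq:decode} and~\eqref{eq:fano}, we can thus choose a rational $\lambda_\ell\in(\frac{\ell-1}L,\frac\ell L)$ for each $\ell\in[L]$ such that
\begin{align}\label{eq:decodable}
H\big(\sU(\lambda_\ell)\,\big|\,B,E,S_{\ell/L},X_{S_{\ell/L}}\big)\le\frac m{L^3}+o(m)\,.
\end{align}
Here we used that increasing the density from $\lambda'$ to $\ell/L$ cannot increase this entropy. We choose $\lambda_\ell$ so that the same bound also holds for $\sV(\lambda_\ell)$, given $(A,E)$ and Bob's symbols on a random set of density $(L-\ell+1)/L$.

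Put $Z_\ell=\sU(\lambda_\ell)$ for $\ell<L$ and $Z_L=U_1^m$. By Lemma~\ref{lem:determined}, the bound~\eqref{eq:decodable} holds for $Z_L$ at density $1$. For $0\le\ell\le L$ define
\begin{align}
I_\ell:=H(Z_1^\ell|B,E)\qquad\text{and}\qquad\psi_\ell(\lambda):=\frac1\lambda H(X_{S_\lambda}|S_\lambda,B,E,Z_1^\ell)\,.
\end{align}
For $S=S_{\ell/L}$ we have
\begin{align}
\psi_{\ell-1}\big(\tfrac\ell L\big)-\psi_\ell\big(\tfrac\ell L\big)=\frac L\ell\,I(Z_\ell:X_S|S,B,E,Z_1^{\ell-1})\overset{\eqref{eq:decodable}}{\ge}\frac L\ell\Big(I_\ell-I_{\ell-1}-\frac m{L^3}\Big)-o(m)\,.
\end{align}
By Lemma~\ref{lem:han}, the sum of the left-hand sides over $\ell\in[L]$ is at most $\psi_0(1/L)\le\sum_iH(X_i|Y_i)\le\alpha n+o(n)$. We sum the right-hand sides by parts. Using~\eqref{eq:list-entropy} and $I_L\ge mh_A-o(m)$, and letting $n\to\infty$, we obtain
\begin{align}\label{eq:pet}
\frac\alpha R+\frac1L\ge h_A\Big(1+\sum_{\ell=1}^{L-1}k(\lambda_\ell)\int_{\ell/L}^{(\ell+1)/L}\frac{\mathrm d\lambda}{\lambda^2}\Big)\,.
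\end{align}

Let $\bar k=\frac1L\sum_{\ell<L}k(\lambda_\ell)$. Among all functions from $[0,1]$ to $[0,1]$ with integral $\bar k$, the indicator of $[1-\bar k,1]$ has the smallest integral against $\lambda^{-2}$. The right-hand side of~\eqref{eq:pet} is therefore at least $h_A/(1-\bar k)$. The same argument applies on Bob's side with $\bar l=\frac1L\sum_{\ell>1}l(\lambda_\ell)$. Thus
\begin{align}
\frac{h_A}{\alpha/R+1/L}+\frac{h_B}{\beta/R+1/L}\le2-\bar k-\bar l\overset{\eqref{eq:kl}}{\le}2-\frac{L-2}L\,\theta(P)\,.
\end{align}
Letting $L\to\infty$ completes the proof.\qed

\section{A single defect}\label{sec:one}
The bound~\eqref{eq:exclude} needs $\omega(n/\log n)$ defects. In this section, we show that for $P_q$ one defect already causes a linear loss.

\begin{theorem}\label{thm:one}
Let $q$ be a prime power, and let $\nu$ be the almost-iid source in $P_q$ with one defect from Example~\ref{ex:sources}(b). Then
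\begin{align}
\frac12\le R(\nu\to P_q)\le1-10^{-9}\,.
\end{align}
\end{theorem}

The lower bound is proved in Appendix~\ref{app:ach}. For the upper bound, we again reveal Alice's symbols on a set $S$ and Bob's symbols elsewhere. If the protocol tolerates one defect, an output cannot change sides when one position is added to $S$. It has to pass through a state in which both sides are fixed. At rates close to $1$ such states are rare, and isoperimetry then shows that the side hardly depends on $S$. We have not optimized the constant.

Let $S\oplus i$ denote the set $S$ with the membership of $i$ flipped, and define
\begin{align}
\nabla^+f(S):=\Big(\sum_{i=1}^n\max\{f(S\oplus i)-f(S),0\}^2\Big)^{1/2}\,.
\end{align}
We need the following variant of Talagrand's inequality~\cite{Tal}. A proof is included in Appendix~\ref{app:tal}.
\begin{lemma}\label{lem:tal}
If $\lambda\in[\frac13,\frac12]$ and $f$ takes values in $[0,1]$, then $\Var[f(S_\lambda)]\le\sqrt2\;\E[\nabla^+f(S_\lambda)]$.
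\end{lemma}

\subsection{Proof of the upper bound in Theorem~\ref{thm:one}}
Suppose that the bound fails, and put $\gamma=10^{-8}$. Then there are protocols with $\eps\to0$ and $n\le(1+\gamma)m$ for large $n$. We apply Lemma~\ref{lem:test} to them.

\paragraph{Step 1: The run without a defect.}
Let $\PP_i$ describe the run with the defect at position $i$, and let $\PP_0$ describe the run on $(P_q)^n$. With probability $1/q$, the defective pair happens to satisfy~\eqref{eq:ole}. Conditioned on this event, $\PP_i$ becomes $\PP_0$. Hence
\begin{align}\label{eq:few}
\sum_{i=1}^n\sum_{j=1}^m\PP_i[j\text{ invalid}]=o(n)\qquad\text{and}\qquad\sum_{j=1}^m\PP_0[j\text{ invalid}]=o(1)\,.
\end{align}
Conditioned on the complementary event, $H(U_1^m|B)\le m\log q+o(m)$ by~\eqref{eq:fano}, because each $V_j$ has $q$ neighbors. The same holds for $H(V_1^m|A)$. Condition (iii) therefore implies that under $\PP_0$,
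\begin{align}\label{eq:priv0}
H(U_1^m|B)\ge m\log q-o(m)\qquad\text{and}\qquad H(V_1^m|A)\ge m\log q-o(m)\,.
\end{align}
From now on, all quantities without a subscript $i$ refer to $\PP_0$.

For a random variable $Z$, let $\err(Z|W):=1-\max_z\PP[Z=z|W]$, which is a function of $W$. If $U_j$ and $V_j$ are independent given $W$, then
\begin{align}\label{eq:c4}
\err(U_j|W)\,\err(V_j|W)\le4\,\PP[j\text{ invalid}|W]\,.
\end{align}
To see this, draw two independent copies of each of $U_j$ and $V_j$ given $W$. The copies differ on both sides with probability at least the left-hand side. In that case one of the four pairs is invalid, since two distinct symbols have at most one common neighbor.

Let $W_S=(T,X_S,Y_{S^c})$, and define
\begin{align}
F_j(S):=\err(U_j|W_S)\qquad\text{and}\qquad G_j(S):=\err(V_j|W_S)\,.
\end{align}
By Lemma~\ref{lem:indep}, the views are independent given $W_S$. Conditioning $U_1^m$ on $W_S$ is thus the same as conditioning it on $(B,X_S)$. Likewise, conditioning $V_1^m$ on $W_S$ is the same as conditioning it on $(A,Y_{S^c})$. By~\eqref{eq:few} and~\eqref{eq:c4}, uniformly in $S$,
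\begin{align}\label{eq:FG}
\E[F_J(S)G_J(S)]=o(1/m)\,.
\end{align}

\paragraph{Step 2: No output changes sides in one step.}
We claim that, uniformly in $S$,
\begin{align}\label{eq:noswitch}
\sum_{i=1}^n\E\big[F_J(S)\,G_J(S\oplus i)\big]=o(1)\,.
\end{align}
Let $i\in S$. Then $G_j(S\oplus i)$ is computed from $(A,Y_{S^c})$ and the additional symbol $Y_i$, so its expectation given $(A,Y_{S^c})$ is at most $G_j(S)$. Since $F_j(S)$ is a function of $(A,Y_{S^c})$, these terms sum to $o(1)$ by~\eqref{eq:FG}.

Now let $i\notin S$, and put $W=(T,X_S,Y_{S^c\setminus\{i\}})$. Under $\PP_i$, the views are independent given $W$ by Lemma~\ref{lem:indep}. Let $\pi_A$ and $\pi_B$ be the distributions of $X_i$ and $Y_i$ given $W$ under $\PP_i$. For every valid pair $(x,y)$,
\begin{align}
\PP_0[W,X_i=x,Y_i=y]=q\;\PP_i[W]\,\pi_A(x)\,\pi_B(y)\,.
\end{align}
Under $\PP_0$, the distribution of $A$ given $(W,Y_i=y)$ is its distribution under $\PP_i$ given $W$, conditioned on $X_i$ being a neighbor of $y$. This last event has probability at least $\pi_A(x)$. Hence, when $(X_i,Y_i)=(x,y)$,
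\begin{align}
F_j(S)\le\frac{\err_i(U_j|W)}{\pi_A(x)}\qquad\text{and, in the same way,}\qquad G_j(S\oplus i)\le\frac{\err_i(V_j|W)}{\pi_B(y)}\,.
\end{align}
We sum over the $q^3$ valid pairs and apply~\eqref{eq:c4} under $\PP_i$. This gives
\begin{align}
\E[F_j(S)G_j(S\oplus i)]\le4q^4\,\PP_i[j\text{ invalid}]\,.
\end{align}
Summing over $i$, averaging over $j$, and using~\eqref{eq:few} proves~\eqref{eq:noswitch}.

\paragraph{Step 3: Choice of the density.}
Let $\mathbf p_j(S)$ be the distribution of $V_j$ given $(A,Y_{S^c})$, viewed as a vector, and let $\Phi(S)=\E\|\mathbf p_J(S)\|_2^2\in[0,1]$. The vector $\mathbf p_j(S\cup\{i\})$ is a conditional expectation of $\mathbf p_j(S\setminus\{i\})$. Hence
\begin{align}
\sum_i\E\big\|\mathbf p_J(S_\lambda\oplus i)-\mathbf p_J(S_\lambda)\big\|_2^2=\sum_i\E\big[\Phi(S_\lambda\setminus\{i\})-\Phi(S_\lambda\cup\{i\})\big]=-\frac{\mathrm d}{\mathrm d\lambda}\E\,\Phi(S_\lambda)\,.
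\end{align}
For each $n$ there is thus a $\lambda\in[\frac13,\frac12]$ at which this sum is at most $6$. Fix this $\lambda$ and write $S=S_\lambda$. The function $f_j:=\min\{1,4G_j\}$ is $4$-Lipschitz in $\mathbf p_j$, so
\begin{align}\label{eq:energy}
\E\big[(\nabla^+f_J(S))^2\big]\le96\,.
\end{align}

\paragraph{Step 4: Few outputs are fixed on both sides.}
Let $\mathcal O$ be the event that $F_J(S)<\frac14$ and $G_J(S)<\frac14$. Let $\eta_A$ and $\eta_B$ be the entropies of the conditional distributions of $U_J$ and $V_J$ at the realized value of $(J,S,W_S)$, divided by $\log q$. Under $\PP_0$, each $X_i$ has at most $q$ values given $Y_i$, and vice versa. So~\eqref{eq:priv0} and subadditivity give
\begin{align}\label{eq:eta}
\E[\eta_A]\ge1-\lambda(1+\gamma)-o(1)\qquad\text{and}\qquad\E[\eta_B]\ge1-(1-\lambda)(1+\gamma)-o(1)\,.
\end{align}

By~\eqref{eq:few} and~\eqref{eq:c4}, the following holds with probability $1-o(1)$. One of the two conditional distributions is within $o(1)$ of a point mass, and the other has mass $1-o(1)$ on the $q$ neighbors of that point. Then $\eta_A+\eta_B\le1+o(1)$. On $\mathcal O$ the bound improves to $0.82+o(1)$. Indeed, a distribution on $q$ points with an atom of weight at least $\frac34$ has entropy at most $h_2(\frac14)+\frac14\log(q-1)\le0.82\log q$. Comparing with~\eqref{eq:eta} gives $0.18\,\PP[\mathcal O]\le\gamma+o(1)$. Hence, for large $n$,
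\begin{align}\label{eq:overlap}
\PP[\mathcal O]\le6\gamma\,.
\end{align}

Let $\hat K:=\{j:f_j(S)=1\}$, which is a function of $(S,W_S)$. If $J\notin\hat K$ and $\mathcal O$ does not occur, then $F_J(S)\ge\frac14$. On this event, $G_J(S)$, $f_J(S)$, and $\eta_B$ vanish in probability by~\eqref{eq:FG}. With~\eqref{eq:eta} and~\eqref{eq:overlap}, it follows that
\begin{align}\label{eq:Khat}
\PP[J\in\hat K]\ge\lambda-7\gamma-o(1)\,.
\end{align}
The bound $\eta_A+\eta_B\le1+o(1)$ also applies with $[n]$ in place of $S$. In that case $\E[\eta_B]\ge1-o(1)$ by~\eqref{eq:priv0}, and hence
\begin{align}\label{eq:UX}
H(U_1^m|B,X_1^n)=o(m)\,.
\end{align}

\paragraph{Step 5: The side hardly depends on the set.}
The gradient $\nabla^+f_J(S)$ vanishes if $J\in\hat K$. By~\eqref{eq:energy}, \eqref{eq:overlap}, and the Cauchy--Schwarz inequality, the event $\mathcal O$ contributes at most $24\sqrt\gamma$ to its expectation. On the remaining event we have $F_J(S)\ge\frac14$, and
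\begin{align}
\E\big[\one[F_J(S)\ge\tfrac14]\,(\nabla^+f_J(S))^2\big]\le16\sum_i\E[F_J(S)G_J(S\oplus i)]\overset{\eqref{eq:noswitch}}{=}o(1)\,.
\end{align}
Lemma~\ref{lem:tal} now gives $\E\big[\Var[f_J(S)|A,B,J]\big]\le34\sqrt\gamma$ for large $n$.

Define $K:=\{j:\E[f_j(S)|A,B]\ge\frac12\}$, which does not depend on $S$. Suppose that $J$ lies in exactly one of $K$ and $\hat K$ and that $\mathcal O$ does not occur. Then, outside an event of probability $o(1)$, the value $f_J(S)$ differs from its conditional mean by at least $\frac12-o(1)$. Hence, for large $n$,
\begin{align}\label{eq:KKhat}
\PP[J\in K\triangle\hat K]\le6\gamma+136\sqrt\gamma+o(1)\le0.014\,.
\end{align}

\paragraph{Step 6: Counting entropy.}
Let $Z=(K,U_K)$, which is a function of $(A,B)$. By~\eqref{eq:fano}, $H(U_1^m|Z,B)\le(m-\E|K|)\log q+o(m)$. With~\eqref{eq:priv0}, \eqref{eq:Khat}, and~\eqref{eq:KKhat}, this gives
\begin{align}\label{eq:Zlow}
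H(Z|B)\ge(\lambda-0.015)\,m\log q-o(m)\,.
\end{align}
On the event $J\in\hat K$, the error $F_J(S)$ vanishes in probability by~\eqref{eq:FG}. Thus $(B,S,X_S)$ determines $\hat K$ and, up to an expected $o(m)$ errors, $U_{\hat K}$. To specify $Z$, it remains to describe $K\triangle\hat K$ and $U_{K\setminus\hat K}$. Therefore
\begin{align}\label{eq:Zup}
H(Z|B,S,X_S)\le m\big(h_2(0.014)+0.014\log q\big)+o(m)\le0.121\,m\log q+o(m)\,.
\end{align}

Finally, by~\eqref{eq:UX}, Lemma~\ref{lem:han}, and $H(X_S|S,B)\le\lambda n\log q$,
\begin{align}
H(U_1^m|B)&\le H(Z|B)+H(X_1^n|Z,B)+o(m)\nonumber\\
&\le H(Z|B)+\frac1\lambda H(X_S|S,Z,B)+o(m)\nonumber\\
&\le n\log q-\Big(\frac1\lambda-1\Big)H(Z|B)+\frac1\lambda H(Z|B,S,X_S)+o(m)\,.
\end{align}
We insert~\eqref{eq:priv0}, \eqref{eq:Zlow}, and~\eqref{eq:Zup}, and use $\frac13\le\lambda\le\frac12$. This yields
\begin{align}
m\le n-(0.5-0.03-0.363)\,m+o(m)\,,
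\end{align}
which contradicts $n\le(1+\gamma)m$.\qed

\section{Classical vs.~quantum repair of nonlocal boxes}\label{sec:boxes}
The task above includes a privacy condition. We now turn to a resource for which that condition follows from a limit on communication.

A Popescu--Rohrlich (PR) box~\cite{PR} takes a bit $s$ from Alice and a bit $t$ from Bob. It immediately returns to each party a uniformly random bit, $w$ and $z$ respectively, such that $w+z=st$ in $\F_2$. A defective box returns independent uniform bits. Each party may query the $n$ boxes adaptively and in any order, and may use private and shared randomness. The parties \emph{simulate $m$ PR boxes} if, on $m$ uniformly random input bits each, their outputs satisfy all $m$ relations with probability $1-o(1)$.

\begin{corollary}\label{cor:boxes}
Suppose that $m$ PR boxes are simulated from $n$ boxes with $o(n)$ bits of classical communication.
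\begin{enumerate}[(a)]
\item If the defects are placed as in Example~\ref{ex:sources}(a), with $r=o(n)$ and $r=\omega(n/\log n)$, then $m\le n/2+o(n)$.
\item If one uniformly random box is defective, then $m\le(1-10^{-9})\,n+o(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $m=\Theta(n)$ and that both parties eventually query every box. Let $X_i=(s_i,w_i)$ and $Y_i=(t_i,z_i)$ be the inputs and outputs of box $i$. Let $U_j$ and $V_j$ be those of the $j$-th simulated box.

We first check Definition~\ref{def:rate} for $P_2$. Condition (i) holds by assumption. Condition (ii) holds after a shared random bit is added to both outputs of each simulated box. For (iii), pad the communication to exactly $c=o(n)$ bits. Let the parties guess these bits with shared randomness and run the protocol without communicating. With probability $2^{-c}$, the guess agrees with the messages that both would send, and conditioned on this the run has its original distribution. Without communication, Bob's view is independent of Alice's $m$ input bits. In the original protocol, he can therefore guess them with probability at most $2^{c-m}$. Hence $H(U_1^m|B)\ge m-c$, and likewise $H(V_1^m|A)\ge m-c$.

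Next, identify a box with the distribution $\mu_i$ of $(X_i,Y_i)$ under uniform inputs. Whichever party queries it first, the box contributes the factor $4\mu_i(x_i,y_i)$ to the probability of a run. Thus~\eqref{eq:product} holds. The distributions $\unif$, $Q'$, and $Q''$ in our proofs correspond to PR boxes with one output flipped with a fixed probability. The hidden labels can therefore be drawn before the run, as they were for sources.

Beyond this, the proofs of Theorems~\ref{thm:main} and~\ref{thm:one} use the source only to bound $H(X_i|Y_i)$ and $H(Y_i|X_i)$ from above. Both are at most $1$ for a perfect box, and at most $1+o(1)$ for a box that fails with probability $o(1)$. Both proofs therefore apply, with $\alpha=\beta=1$.
\end{proof}

Quantum communication removes the loss, because the faulty boxes can be found by distributed Grover search.
\begin{proposition}\label{prop:quantum}
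If at most $r=o(n)$ of $n$ boxes are defective, then $n$ PR boxes can be simulated with $o(n)$ qubits of communication.
\end{proposition}
\begin{proof}
We may assume $r\ge1$. The parties feed their inputs into the boxes and search for the positions that violate~\eqref{eq:ole}, where Bob then flips his output. These positions correspond to the common elements of the sets $\{(i,X_i)\}$ and $\{(i,x):(x,Y_i)\text{ invalid}\}$. Disjointness on $N$ elements can be decided with bounded error using $O(\sqrt N)$ qubits~\cite{AA}. Binary search, with $O(k)$ repetitions at depth $k$, then finds a violation among $N$ given positions with probability at least $\frac12$, if there is one, using $O(\sqrt N)$ qubits. Each candidate is verified by exchanging four bits.

Let $\omega=(n/r)^{1/4}$, and let $d$ run through the powers of two, from the smallest one that is at least $r$ down to $1$. In stage $d$, the parties repeat the following $\lceil\omega\,d^{3/4}r^{1/4}\rceil$ times. They sample $\lceil n/d\rceil$ positions with shared randomness and search among them for a new violation.

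While more than $d/2$ violations remain, each repetition succeeds with probability at least $\frac12(1-\mathrm e^{-1/2})>\frac16$. By the Chernoff bound, stage $d$ reduces the number of remaining violations from at most $d$ to at most $d/2$, except with probability $\mathrm e^{-\Omega(\omega d)}$. These probabilities sum to $o(1)$. The total communication is $O(\omega\sqrt{nr})=o(n)$ qubits.
\end{proof}

Our results leave two rates undetermined.
\begin{question}
Is $R(\nu\to P_q)=1/2$? In other words, does one defect already cost half of all copies?
\end{question}
\begin{question}
What is $R(\mu^{(r)}\to P_2)$ for $r$ as in Corollary~\ref{cor:main}? The lower bound in Proposition~\ref{prop:ach} approaches $1/2$ only over large fields.
\end{question}

\appendix
\section*{Appendix}
\section{Proofs of the lower bounds}\label{app:ach}
\paragraph{Proof of Proposition~\ref{prop:ach}(a).}
Each party computes the string of block indices of its symbols. The two strings differ in at most $r$ positions. The graph that joins distinct strings at Hamming distance at most $2r$ has a proper coloring with $2^{o(n)}$ colors. Alice sends the color of her string. Bob recovers her string and announces the positions where they disagree, and both replace these positions by a fixed valid pair.

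All outputs are now valid, and (ii) holds. We have $H(X_1^n|Y_1^n)\ge(n-r)h_A$ and $H(Y_1^n|X_1^n)\ge(n-r)h_B$. Since $o(n)$ bits are exchanged and $o(n)$ positions are changed, (iii) holds with $m=n$. The matching upper bound is Lemma~\ref{lem:determined}.\qed

\medskip
The other two protocols use Beaver's method~\cite{Beaver} for running a copy of $P_q$ on chosen inputs. Suppose that $w+z=st+e$. To use the inputs $\tilde s$ and $\tilde t$, Alice announces $\tilde s-s$ and Bob announces $\tilde t-t$. They set $\tilde w=w+s(\tilde t-t)$ and $\tilde z=z+(\tilde s-s)\tilde t$, so that
\begin{align}\label{eq:beaver}
\tilde w+\tilde z=\tilde s\,\tilde t+e\,.
\end{align}

\paragraph{Proof of Proposition~\ref{prop:ach}(b).}
We use algebraic-geometric codes as in~\cite{CC,HIKN}, and we may assume $q>25$ and $r\ge1$. Take a curve over $\F_q$ of genus $g$ with distinct rational points $p_0$, $p_1,\dots,p_N$, and $p'_1,\dots,p'_M$. Let $\mathcal L(d)$ be the space of functions with a pole of order at most $d$ at $p_0$ and no other poles. Put $d=M+2g-1$, and suppose that $N>2d+2r$.

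By the Riemann--Roch theorem, evaluation at the $p'_j$ maps $\mathcal L(d)$ onto $\F_q^M$. Evaluation at the $p_i$ is injective on $\mathcal L(2d)$, and its image $C$ has minimum distance greater than $2r$. Hence there is a linear map $\Lambda:\F_q^N\to\F_q^M$ that sends $(\chi(p_i))_i$ to $(\chi(p'_j))_j$ for every $\chi\in\mathcal L(2d)$.

On a block of $N$ positions, Alice and Bob choose independent uniform $\phi,\psi\in\mathcal L(d)$. They apply~\eqref{eq:beaver} with the inputs $\phi(p_i)$ and $\psi(p_i)$. Then $\tilde w+\tilde z$ is a codeword of $C$ plus an error vector $e$ of weight at most $r$. Alice sends the syndrome of $\tilde w$, from which Bob computes $e$. With a shared uniform vector $\rho\in\F_q^M$, they output
\begin{align}
U_j=\big(\phi(p'_j),\,(\Lambda\tilde w+\rho)_j\big)\qquad\text{and}\qquad V_j=\big(\psi(p'_j),\,(\Lambda(\tilde z-e)-\rho)_j\big)\,.
\end{align}
The output is distributed exactly as $(P_q)^M$.

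For (iii), condition on the defective positions and the data there. This fixes $e$, so Alice's syndrome is a function of $\tilde z$. At every other position, $s_i$ is uniform and independent of Bob's data, and it masks $\phi(p_i)$. Bob's view thus depends on $\phi$ only through at most $r$ field elements. Hence $H(U_1^M|B)\ge(M-r)\log q$, and the same holds for $H(V_1^M|A)$.

For square $q$, the Garcia--Stichtenoth tower~\cite{GS} provides curves whose numbers of rational points tend to infinity with bounded ratio between consecutive curves, and whose ratio of points to genus tends to $\sqrt q-1$. Choose a curve with $\Theta(\sqrt{nr})$ points, so that $r=o(N)$ and $N=o(n)$. The condition $N>2d+2r$ then allows
\begin{align}
\frac MN\to\frac{\sqrt q-5}{2\sqrt q+2}=\frac12-\frac3{\sqrt q+1}\,.
\end{align}
Running the protocol independently on $\lfloor n/N\rfloor$ blocks proves the claim.\qed

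\paragraph{Proof of the lower bound in Theorem~\ref{thm:one}.}
We sacrifice one copy to check another, as in~\cite{SPDZ}. Let $e_i=w_i+z_i-s_it_i$, and split the positions into pairs. In a pair, say $\{1,2\}$, the parties apply~\eqref{eq:beaver} to position $2$ with the inputs $s_1$ and $t_1$. They announce $w_1-\tilde w_2$ and $z_1-\tilde z_2$, whose sum is $e_1-e_2$.

At most one $e_i$ is nonzero, so this identifies the faulty pair if there is one. The parties discard that pair, or the last pair if none is faulty, and output the first position of every other pair. Given the errors and Bob's data, all $s_i$ are independent and uniform, and the messages reveal only their differences within pairs. The same holds for the $t_i$ given Alice's data. The protocol thus extracts $\lfloor n/2\rfloor-1$ copies with error zero.\qed

\section{Proof of Lemma~\ref{lem:tal}}\label{app:tal}
Let $S=S_\lambda$. Obtain $S^\rho$ from $S$ by keeping each coordinate with probability $\rho$ and resampling it otherwise. Write $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$ and $\varphi_i(S)=\E[\partial_if(S^\rho)|S]$. The Fourier expansion of $f$ gives
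\begin{align}\label{eq:derivative}
\frac{\mathrm d}{\mathrm d\rho}\E[f(S)f(S^\rho)]=\lambda(1-\lambda)\sum_i\E[\partial_if(S)\,\varphi_i(S)]\,.
\end{align}
Given $S$, the coordinates of $S^\rho$ are independent with variances $v_i\ge(1-\rho)\lambda(1-\lambda)$. The covariance of $f(S^\rho)$ with the $i$-th coordinate is $v_i\varphi_i(S)$. Bessel's inequality therefore gives $\sum_iv_i\varphi_i(S)^2\le\frac14$.

Neither $\partial_if$ nor $\varphi_i$ depends on coordinate $i$. Given the other coordinates, coordinate $i$ takes a value that minimizes $f$ with probability at least $\lambda$. Hence
\begin{align}
\E\big|\partial_if(S)\,\varphi_i(S)\big|\le\frac1\lambda\,\E\big[\max\{f(S\oplus i)-f(S),0\}\,|\varphi_i(S)|\big]\,.
\end{align}
By the Cauchy--Schwarz inequality, the right-hand side of~\eqref{eq:derivative} is at most
\begin{align}
\sqrt{\frac{1-\lambda}\lambda}\;\frac{\E[\nabla^+f(S)]}{2\sqrt{1-\rho}}\,.
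\end{align}
The left-hand side integrates to $\Var[f(S)]$ over $\rho\in[0,1]$. Since $(1-\lambda)/\lambda\le2$, the claim follows.\qed

\end{document}
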